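# Multistage tests for quantum data: the exact cost of interim analyses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given fixed-sample-size tests for two arbitrary quantum sources, a 3-stage test with deterministic stage sizes is constructed and analyzed. Its interim measurements disturb the data. Nevertheless, under conditions that hold for iid sources, its two expected sample sizes and its maximum sample size are all asymptotically optimal. Moreover, we determine all exponential rates at which the error probabilities and the tail probabilities of the sample size of a sequential test can decay simultaneously, for any number of checkpoints and any deadline. This is done for iid sources and for a class of correlated sources that includes Gibbs states of spin chains. The answer is expressed through a triangle of α-z Rényi divergences. For every pair of noncommuting faithful states it is more restrictive than the classical union bound suggests. As corollaries, we obtain the optimal exponents of tests with an exponentially rare inconclusive outcome, and the exact threshold up to which a late interim analysis is free.

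## 1. Introduction

Wald's sequential probability ratio test (SPRT) minimizes the expected number of iid observations under each of two simple hypotheses [24]. However, it requires continuous monitoring and its sample size is unbounded. Lorden [15] showed that three stages suffice to match it to first order. Xing and Fellouris [25] turned this into a general method. They apply fixed-sample-size tests at three or four predetermined times and control the errors with a union bound. Under large deviation conditions, the resulting test is asymptotically optimal under both hypotheses and never uses much more data than the best fixed-sample-size test.

This method requires neither independence nor identical distributions. It does require that looking at the data leaves them unchanged, and this fails when the observations are quantum systems. An interim measurement alters the systems needed for the final analysis, and the fixed-sample-size tests to be combined need not be jointly measurable. Running the last stage on fresh systems avoids the difficulty, but increases the maximum sample size by a constant factor.

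For fixed sample sizes, the quantum theory includes Stein's lemma [8, 20], the Chernoff bound [1, 18] and the Hoeffding bound [5, 17], with extensions to correlated sources [6, 7]. In fact, the optimal error is within a constant factor of that of a classical pair, the Nussbaum–Szkoła distributions [4].

Sequential quantum tests were studied by Martínez Vargas et al. [16]. Li, Tan and Tomamichel [14] attained both optimal expected sample sizes to first order, and a composite version appears in [22]. These tests run an SPRT on measurement outcomes and have no deadline. Ji and Regula [10] found the optimal error exponents when an inconclusive outcome of vanishing probability is allowed, and gave protocols in which this probability is exponentially small. For classical data, the corresponding two-stage problem was treated by Lalitha and Javidi [12]. To our knowledge, it was not known whether the optimal expected and maximum sample sizes are compatible for quantum data. Nor were the optimal exponents known when continuing has to be exponentially unlikely.

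In the present work we answer both questions. First, we construct a 3-stage test out of arbitrary fixed-sample-size tests, for arbitrary sources. Continuing with probability $O(\lambda)$ inflates the error probabilities by a factor $5/\lambda$, and this order cannot be improved. The three sample sizes can therefore be asymptotically optimal at once.

Our main result, Theorem 4.2, describes the achievable exponents of all sequential tests. For classical data, the only constraints are those of the fixed-sample-size tests at the individual checkpoints. For quantum data there are further constraints, which couple the stages and the two hypotheses. They are given by a short recursion involving the α-z Rényi divergences of [2]. The main tool is Theorem 3.2: in designing a test one may apply *different* linear maps to the data under the two hypotheses, provided that the maps are bounded and preserve inner products *between* the hypotheses.

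Several ingredients have precedents. These are reversible weak measurements [11], tilted subspaces [21], tests built by orthogonalization from pairs of eigenspaces [13, 19], and unambiguous discrimination and separation of pure states [3, 9]. The α-z divergences were connected to labelled families of pure states, in a state conversion problem, in [23].

In Section 2 we formulate the problem, and in Section 3 we introduce the tests. Section 4 contains the asymptotic results, Section 5 an example, and Section 6 concluding remarks. The longer proofs are in Appendices A–C.

All Hilbert spaces are finite-dimensional. An *effect* is an operator between $0$ and $I$, and a state is *faithful* if it is invertible. We omit tensor factors equal to the identity, and write $S^{-*}=(S^*)^{-1}$ and $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. Inequalities between real vectors are coordinatewise, $\mathbf 1=(1,1,1)$, and $x\sim y$ means $x/y\to1$.

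## 2. Problem formulation

A *source* is a sequence of states on $\mathsf H^{\otimes n}$, $n\ge1$, each of which is the marginal of the next. We test

$$H_0:\ \text{the source is }(\rho_n)\qquad\text{versus}\qquad H_1:\ \text{the source is }(\sigma_n).$$

Probabilities and expectations under $H_i$ are denoted by $\mathsf P_i$ and $\mathsf E_i$. The *iid setup* is the case $\rho_n=\rho^{\otimes n}$, $\sigma_n=\sigma^{\otimes n}$, where $\rho\ne\sigma$ are faithful.

### 2.1 Tests

A test receives the systems in order. After each one, it may perform any measurement on what it holds, keep the post-measurement state, and either stop or ask for the next system. We denote by $\tau$ its sample size and by $d\in\{0,1\}$ the selected hypothesis. The events $\{\tau=n,d=0\}$, $\{\tau=n,d=1\}$ and $\{\tau>n\}$ are represented by effects on the first $n$ systems. These effects do not depend on the source, and they add up as the events do.

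A *$K$-stage test* receives $K$ groups of deterministic sizes, with Hilbert spaces $\mathsf G_1,\dots,\mathsf G_K$. At stage $k$ it applies an isometry

$$J_k:\mathsf M_{k-1}\otimes\mathsf G_k\to\mathsf A_k\oplus\mathsf M_k\oplus\mathsf R_k,\qquad \mathsf M_0=\mathbb C,\quad \mathsf M_K=\{0\}.$$

It then measures which summand is occupied, and accordingly accepts $H_0$, continues with memory $\mathsf M_k$, or rejects $H_0$.

Let $\mathcal C(\alpha,\beta)$ be the class of all tests with $\mathsf P_0(d=1)\le\alpha$ and $\mathsf P_1(d=0)\le\beta$. Let $\mathcal L_i(\alpha,\beta)$ be the infimum of $\mathsf E_i[\tau]$ over this class.

### 2.2 The fixed-sample-size test

We denote by $n^*(\alpha,\beta)$ the smallest $n$ for which some effect $T$ satisfies $\operatorname{Tr}\rho_n(I-T)\le\alpha$ and $\operatorname{Tr}\sigma_nT\le\beta$. We assume that it is finite for all $\alpha,\beta\in(0,1)$. No test in $\mathcal C(\alpha,\beta)$ has a smaller maximum sample size. By adjoining an ancilla in a fixed state, we may take $T$ to be a projection.

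### 2.3 Goals

Our first goal is that of [25]: a multistage test in $\mathcal C(\alpha,\beta)$ whose expected sample sizes are close to $\mathcal L_0$ and $\mathcal L_1$, and whose maximum sample size is close to $n^*$. Our second goal is to find how small the error probabilities and the tail probabilities $\mathsf P_i(\tau>n)$ can be made together under a deadline.

## 3. The multistage tests

### 3.1 The 3-stage test

For a projection $T$ and an invertible operator $S$, let $T[S]$ be the orthogonal projection onto $S(\operatorname{ran}T)$. This subspace is orthogonal to $S^{-*}(\ker T)$. Hence, for all vectors $\xi,\eta$,

$$\|(I-T[S])S\xi\|\le\|S\|\,\|(I-T)\xi\|,\qquad \|T[S]\,S^{-*}\eta\|\le\|S^{-1}\|\,\|T\eta\|.\tag{3.1}$$

Let $\alpha,\beta\le\lambda<1$, and set $\alpha'=\lambda\alpha/5$, $\beta'=\lambda\beta/5$ and

$$n_0=n^*(\lambda^2,\beta'),\qquad n_1=n^*(\alpha',\lambda^2),\qquad N=n^*(\alpha',\beta').$$

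Let $T_0,T_1,T_2$ be the accepting projections of these three tests, each with its own ancilla. Note that $n_0,n_1\le N$. We suppose that $n_0\le n_1$; otherwise the hypotheses are interchanged. The test proceeds as follows.

1. After $n_0$ systems, perform the measurement with Kraus operators $\sqrt{1-\lambda}\,T_0$ and $Z_0=I-T_0+\sqrt\lambda\,T_0$. On the first outcome, accept $H_0$.
2. After $n_1$ systems, set $P=I-T_1[Z_0]$ and perform the measurement with Kraus operators $\sqrt{1-\lambda}\,P$ and $Z_1=I-P+\sqrt\lambda\,P$. On the first outcome, reject $H_0$.
3. After $N$ systems, apply the test with accepting projection $T_2[Z_1^{-1}Z_0]$.

**Theorem 3.1.** *For any two sources, the 3-stage test belongs to $\mathcal C(\alpha,\beta)$ and satisfies*

$$\tau\le N,\qquad \mathsf P_i(\tau>n_i)\le4\lambda,\qquad \mathsf E_i[\tau]\le n_i+4\lambda N,\qquad i\in\{0,1\}.$$

*Proof.* Let $\xi,\eta$ be purifications of $\rho_N,\sigma_N$, together with the ancillas. At the first stage, a wrong decision has probability at most $\beta'$, and $\mathsf P_0(\tau>n_0)\le\|Z_0\xi\|^2\le\lambda^2+\lambda$. Also,

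$$\|Z_0\eta-Z_0^{-1}\eta\|\le\lambda^{-1/2}\|T_0\eta\|\le\sqrt{\beta/5}.\tag{3.2}$$

By (3.1) and (3.2),

$$\|PZ_0\xi\|\le\sqrt{\alpha'},\qquad \|(I-P)Z_0\eta\|\le\sqrt\lambda+\sqrt{\beta/5}.$$

Thus a wrong decision at the second stage has probability at most $\alpha'$, and

$$\mathsf P_1(\tau>n_1)\le\|Z_1Z_0\eta\|^2\le\big(\sqrt\lambda+\sqrt{\beta/5}\big)^2+\lambda\le4\lambda .$$

Finally, let $S=Z_1^{-1}Z_0$, so that $S^{-*}=Z_1Z_0^{-1}$ and $\|S\|,\|S^{-1}\|\le\lambda^{-1/2}$. The vectors that reach the last stage satisfy

$$\|Z_1Z_0\xi-S\xi\|\le\lambda^{-1/2}\|PZ_0\xi\|\le\sqrt{\alpha/5},\qquad \|Z_1Z_0\eta-S^{-*}\eta\|\le\sqrt{\beta/5}.$$

By (3.1), the two error probabilities at that stage are at most $4\alpha/5$ and $4\beta/5$. Adding the errors of the three stages completes the proof. ∎

**Remarks.** 1) The test depends only on $T_0,T_1,T_2$ and $\lambda$. If the error bounds of these three tests hold uniformly over composite hypotheses, then so do the conclusions of the theorem.

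2) The factor $1/\lambda$ has no classical counterpart, but it is necessary. Consider copies of two pure states with inner product $c\in(0,1)$, and a test in $\mathcal C(\alpha,\alpha)$ with $\tau\le N$ and $\mathsf P_i(\tau>n)\le\lambda$ for both $i$. Split the inner product $c^N$ according to the decision and to whether $\tau\le n$. The Cauchy–Schwarz inequality gives
$$c^N\le2\sqrt\alpha\,\big(c^{N-n}+\sqrt\lambda\big).$$
Hence $\alpha\ge c^{2N}/(16\lambda)$ once $c^{N-n}\le\sqrt\lambda$. By contrast, the best symmetric test of fixed size $N$ has error probabilities $(1-\sqrt{1-c^{2N}})/2\le c^{2N}/2$.

### 3.2 A transfer principle for $K$-stage tests

The 3-stage test undoes its own disturbance by treating the data as transformed by $S$ under $H_0$ and by $S^{-*}$ under $H_1$. We now generalize this idea. Let $n_1<\dots<n_K$ be the cumulative group sizes, and let $X_k,Y_k:\mathsf G_k\to\mathsf G_k'$ be linear maps such that

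$$X_k^*Y_k=I,\qquad \|X_k\|,\|Y_k\|\le L.\tag{3.3}$$

Let $\rho'_k$ be $\rho_{n_k}$ conjugated by $X_1\otimes\dots\otimes X_k$, and let $\sigma_k'$ be $\sigma_{n_k}$ conjugated by $Y_1\otimes\dots\otimes Y_k$. These positive operators need not be normalized, and in general no physical operation produces them. For a $K$-stage test $\chi'$ on the spaces $\mathsf G_k'$, with effects $A_k',R_k',C_k'$ for accepting, rejecting and continuing at stage $k$, set

$$\alpha'=\sum_k\operatorname{Tr}\rho_k'R_k',\qquad \beta'=\sum_k\operatorname{Tr}\sigma_k'A_k',\qquad \gamma_k'=\operatorname{Tr}\rho_k'C_k',\qquad \delta_k'=\operatorname{Tr}\sigma_k'C_k'.$$

**Theorem 3.2.** *Suppose that (3.3) holds, and let $\Lambda=2K^2(3L)^{2^{K+2}}$. For every $\chi'$ there is a $K$-stage test on the original groups such that, for any two sources and all $k$,*

$$\mathsf P_0(d=1)\le\Lambda\alpha',\qquad \mathsf P_0(\tau>n_k)\le\Lambda(\gamma_k'+\alpha'),$$
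$$\mathsf P_1(d=0)\le\Lambda\beta',\qquad \mathsf P_1(\tau>n_k)\le\Lambda(\delta_k'+\beta').$$

*Proof.* Appendix A. ∎

For fixed $K$, the factor $\Lambda$ is polynomial in $L$ and independent of all dimensions.

## 4. Asymptotic analysis

### 4.1 Asymptotic optimality of the 3-stage test

Fix $r\in(0,\infty)$. In this subsection we assume that there are $I_0,I_1,C_r\in(0,\infty)$ with the following properties. For each fixed $\gamma\in(0,1)$,

$$n^*(\gamma,\beta)\sim\frac{|\log\beta|}{I_0}\ \text{ as }\beta\to0,\qquad n^*(\alpha,\gamma)\sim\frac{|\log\alpha|}{I_1}\ \text{ as }\alpha\to0.\tag{4.1}$$

Moreover,

$$n^*(\alpha,\beta)\sim\frac{|\log\beta|}{C_r}\quad\text{whenever }\alpha,\beta\to0\text{ with }|\log\alpha|\sim r|\log\beta|.\tag{4.2}$$

In the iid setup, (4.1) is the quantum Stein lemma [8, 20], with $I_0=D(\rho\|\sigma)$ and $I_1=D(\sigma\|\rho)$. There, (4.2) is the quantum Hoeffding bound [5, 17], with
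$$C_r=\max_{0\le s\le1}\frac{-\log\operatorname{Tr}\rho^s\sigma^{1-s}}{sr+1-s}.$$

**Theorem 4.1.** *Suppose that (4.1)–(4.2) hold, and let $\alpha,\beta\to0$ with $|\log\alpha|\sim r|\log\beta|$. If $\lambda\to0$ slowly enough, then the 3-stage test satisfies*

$$\mathsf E_0[\tau]\sim\mathcal L_0(\alpha,\beta)\sim\frac{|\log\beta|}{I_0},\qquad \mathsf E_1[\tau]\sim\mathcal L_1(\alpha,\beta)\sim\frac{|\log\alpha|}{I_1},\qquad N\sim n^*(\alpha,\beta).$$

*Proof.* For any test in $\mathcal C(\alpha,\beta)$, the event $\{\tau\le n,d=0\}$ defines a test of fixed size $n$ with type-II error at most $\beta$. If $n<n^*(\gamma,\beta)$, its type-I error exceeds $\gamma$, so $\mathsf P_0(\tau>n)>\gamma-\alpha$. Hence $\mathcal L_0\ge(\gamma-\alpha)\,n^*(\gamma,\beta)$, and the asymptotic lower bound follows by taking $\gamma$ close to 1.

For fixed $\lambda$, (4.2) gives $N\sim n^*(\alpha,\beta)$. Theorem 3.1 and (4.1) then give
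$$\limsup\frac{\mathsf E_0[\tau]}{|\log\beta|}\le\frac1{I_0}+\frac{4\lambda}{C_r}.$$
The argument under $H_1$ is the same, and a diagonal choice of $\lambda$ completes the proof. ∎

### 4.2 Assumptions on the testing problem

In the rest of this section we assume instead that $\rho_1,\sigma_1$ are faithful and that, for some $\kappa\ge1$ and all $n,m$,

$$\kappa^{-1}\rho_n\otimes\rho_m\le\rho_{n+m}\le\kappa\,\rho_n\otimes\rho_m,\qquad\text{and likewise for }(\sigma_n).\tag{4.3}$$

This *factorization property* holds in the iid setup and for stationary finite Markov chains with positive transition probabilities. It also holds for Gibbs states of translation-invariant finite-range interactions on a spin chain [6].

For $0\le s\le1$ and $z\ge\max\{s,1-s\}$, consider the trace functional of the α-z Rényi divergence [2],

$$Q_{s,z}(\rho,\sigma)=\operatorname{Tr}\Big(\rho^{\frac s{2z}}\sigma^{\frac{1-s}z}\rho^{\frac s{2z}}\Big)^z=\Big\|\rho^{\frac s{2z}}\sigma^{\frac{1-s}{2z}}\Big\|_{2z}^{2z},$$

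where $\|\cdot\|_{2z}$ is the Schatten norm. It is multiplicative under tensor products and homogeneous of degrees $s$ and $1-s$. It is increasing in each argument, because powers in $[0,1]$ are operator monotone. By (4.3), $\log Q_{s,z}(\rho_n,\sigma_n)$ is therefore additive in $n$ up to an error of $\log\kappa$. Consequently the limit

$$\psi(s,z)=-\lim_n\frac1n\log Q_{s,z}(\rho_n,\sigma_n)$$

exists, uniformly in $(s,z)$. In the iid setup, $\psi(s,z)=-\log Q_{s,z}(\rho,\sigma)$. We assume that $\psi(\tfrac12,1)>0$, as is the case in that setup.

Let $\Delta=\{(s,z):\max\{s,1-s\}\le z\le1\}$ be the triangle with vertices $(1,1)$, $(0,1)$ and $(\tfrac12,\tfrac12)$. Its upper edge corresponds to the Petz divergences, and its lower vertex to the fidelity. For $\mathbf u=(u,v,w)$ we write

$$\langle\mathbf u\rangle_{s,z}=(s+z-1)\,u+(z-s)\,v+(1-z)\,w,$$

and we define

$$\mathcal D=\{\mathbf u\in\mathbb R^3:\ \langle\mathbf u\rangle_{s,z}\ge\psi(s,z)\ \text{ for all }(s,z)\in\Delta\},$$
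$$\mathcal H=\{(a,b)\in[0,\infty)^2:\ sa+(1-s)b\le\psi(s,1)\ \text{ for some }s\in[0,1]\}.$$

### 4.3 The achievable exponents

Fix checkpoints $0=t_0<t_1<\dots<t_K$. Let $a,b>0$, and let $g_k\in[0,a]$ and $h_k\in[0,b]$ for $1\le k<K$. We call these exponents *achievable* if there is a sequence of tests, not necessarily multistage, such that $\tau\le t_Kn$ and

$$\begin{aligned}\mathsf P_0(d=1)&\le e^{-na+o(n)},&\qquad \mathsf P_0(\tau>t_kn)&\le e^{-ng_k+o(n)},\\ \mathsf P_1(d=0)&\le e^{-nb+o(n)},&\qquad \mathsf P_1(\tau>t_kn)&\le e^{-nh_k+o(n)},\qquad 1\le k<K.\end{aligned}\tag{4.4}$$

The upper bounds on $g_k,h_k$ lose no generality. If $g_k=a$, for example, the test can be terminated at time $t_kn$ by rejecting, with the same error exponents.

A *path* is a sequence $(u_k,v_k,w_k)\in(t_k-t_{k-1})\mathcal D$, $1\le k\le K$. We denote its partial sums by $(U_k,V_k,W_k)$. Starting from $p_0=q_0=0$, we define for $1\le k<K$

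$$p_k=\min\{p_{k-1}+u_k,\ W_k-h_k\},\qquad q_k=\min\{q_{k-1}+v_k,\ W_k-g_k\}.\tag{4.5}$$

We say that the path

- *may stop* at $k\le K$ if $p_{k-1}+u_k\ge a$ or $q_{k-1}+v_k\ge b$;
- *may continue* at $k<K$ if $p_k\ge g_k$ and $q_k\ge h_k$.

We can now state the main result of this work.

**Theorem 4.2.** *Under the assumptions of Subsection 4.2, the exponents $(a,b,(g_k),(h_k))$ are achievable if and only if every path has an index $k\le K$ such that it may stop at $k$ and may continue at all $j<k$. In this case they are achieved by $K$-stage tests with deterministic stage sizes.*

*Proof.* Appendix B. ∎

**Remarks.** 1) In the iid setup the criterion involves only single-copy quantities. After expanding the minima in (4.5), it amounts to finitely many convex feasibility problems in $3K$ variables.

2) For $K=1$ the criterion is $(a,b)\in t_1\mathcal H$, which is the quantum Hoeffding bound. Truncating a test at each checkpoint then gives the necessary conditions

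$$(a,b)\in t_K\mathcal H,\qquad (g_k,b)\in t_k\mathcal H,\qquad (a,h_k)\in t_k\mathcal H,\qquad 1\le k<K.\tag{4.6}$$

For classical data they are also sufficient, by the union bound used in [25]. Corollary 4.4 shows that they are insufficient for every noncommuting pair in the iid setup.

3) In the proof, $e^{-np_k}$ and $e^{-nq_k}$ are the errors that would be incurred by terminating along the path once the $k$-th interim measurement has been made. The terms involving $W_k$ in (4.5) record the damage done by that measurement.

### 4.4 Two-stage tests

We first consider a single measurement of $n$ systems whose outcomes are accept, reject and *inconclusive*. Let $a,b>0$ be the exponents required of its two errors. Let $g\in[0,a]$ and $h\in[0,b]$ be those required of the inconclusive outcome under $H_0$ and $H_1$.

**Corollary 4.3.** *Such measurements exist if and only if $(g,b)\in\mathcal H$, $(a,h)\in\mathcal H$, and*

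$$(s+z-1)\,a+(z-s)\,b+(1-z)(g+h)\le\psi(s,z)\quad\text{for some }(s,z)\in\Delta.\tag{4.7}$$

*Proof.* Appendix C. ∎

We next ask how reliably a test can stop early if it must be as accurate as the best fixed-sample-size test with the same deadline. Consider the iid setup and fix $s\in(0,1)$. The corresponding optimal pair of fixed-sample-size exponents is

$$a=\psi(s,1)+(1-s)\,\partial_s\psi(s,1),\qquad b=\psi(s,1)-s\,\partial_s\psi(s,1).\tag{4.8}$$

Define the states

$$\mu=\frac{\rho^{s/2}\sigma^{1-s}\rho^{s/2}}{\operatorname{Tr}\rho^s\sigma^{1-s}},\qquad \nu=\frac{\sigma^{(1-s)/2}\rho^{s}\sigma^{(1-s)/2}}{\operatorname{Tr}\rho^s\sigma^{1-s}}.$$

**Corollary 4.4.** *In the iid setup, let $a,b$ be as in (4.8), and let $g\in[0,a]$ and $h\in[0,b]$.*

*(i) The exponents $(a,b,g,h)$ are achievable with checkpoints $(t,1)$, for some $t<1$, if and only if*
$$g<D(\mu\|\rho)\qquad\text{and}\qquad h<D(\nu\|\sigma).$$

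*(ii) We have $a-D(\mu\|\rho)=b-D(\nu\|\sigma)=\partial_z\psi(s,1)\ge0$. This quantity vanishes if and only if $\rho$ and $\sigma$ commute.*

*Proof.* Appendix C. ∎

**Remark.** For any $g<a$ and $h<b$, conditions (4.6) hold when $t$ is close enough to 1. Thus, for classical data, using nearly the whole sampling budget can be made almost as rare as a wrong decision. For noncommuting states it must be exponentially more likely than the optimal error level.

## 5. An example

Consider the iid setup with the qubit states

$$\rho=\frac1{10}\begin{pmatrix}9&0\\0&1\end{pmatrix},\qquad \sigma=\frac1{10}\begin{pmatrix}5&4\\4&5\end{pmatrix},$$

and let $\alpha=\beta\to0$. Here $I_0=I_1=0.4\log9\approx0.879$. By symmetry the relevant value of $s$ is $\tfrac12$, and $C_1=\log(5/4)\approx0.223$. By Theorem 4.1, the 3-stage test uses on average about $25.4\%$ of $n^*(\alpha,\alpha)$ under either hypothesis, and never more than $(1+o(1))\,n^*(\alpha,\alpha)$.

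Furthermore,

$$\mu=\frac18\begin{pmatrix}6&\sqrt3\\ \sqrt3&2\end{pmatrix},\qquad D(\mu\|\rho)=D(\nu\|\sigma)\approx0.200 .$$

By Corollary 4.4, a late interim analysis is compatible with the optimal error exponent $0.223$ exactly when the exponents of continuing are below this value. Conditions (4.6) alone would allow any exponents below $0.223$.

## 6. Conclusion

Multistage tests can be assembled from fixed-sample-size tests even when each analysis disturbs the data. To first order, the disturbance affects neither the expected nor the maximum sample size. It does affect the exponential tails of the sample size, and Theorem 4.2 determines this effect exactly.

Theorems 3.1 and 3.2 hold for arbitrary sources, whereas Theorem 4.2 relies on (4.3), and it would be interesting to weaken this assumption. Our tests keep the data in a quantum memory between stages, and we have not studied their circuit complexity. Finally, the proof of Theorem 3.2 uses the linear order of the outcomes accept, continue and reject, so it does not extend directly to three or more hypotheses.

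## Appendix A

In this appendix we prove Theorem 3.2. We start with a lemma.

**Lemma A.1.** *Let $X,Y$ be linear maps into $\mathsf A\oplus\mathsf M\oplus\mathsf R$ with $X^*Y=I$ and $\|X\|,\|Y\|\le L$, where $L\ge1$. Then there is an invertible, block lower triangular operator $S$ on $\mathsf A\oplus\mathsf M\oplus\mathsf R$ such that $\|S\|,\|S^{-1}\|\le3L^2$ and*
$$J:=SY=S^{-*}X\quad\text{is an isometry.}$$

*Proof.* Let $\Pi=I-YX^*$ and $\Gamma=XX^*+\Pi^*\Pi$. Since $\Pi Y=0$, we have $\Gamma Y=X$. Also, $\|\Gamma\|\le L^2+(1+L^2)^2\le5L^4$.

Every vector can be written as $\zeta=YX^*\zeta+\Pi\zeta$, so $\|\zeta\|^2\le(L^2+1)\langle\zeta,\Gamma\zeta\rangle$. Thus $\Gamma$ is invertible and $\|\Gamma^{-1}\|\le2L^2$.

The Cholesky factorization of $\Gamma^{-1}$ gives a block lower triangular $S$ with $\Gamma=S^*S$, and the norm bounds follow. Finally, $S^{-*}X=S^{-*}\Gamma Y=SY$ and $J^*J=X^*S^{-1}SY=I$. ∎

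*Proof of Theorem 3.2.* Let $J_k'$ be the isometries of $\chi'$. We construct isometries $J_k$ with the same output spaces, together with invertible operators $D_k$ on $\mathsf M_k$. Set $D_0=1$. Given $D_{k-1}$, let

$$\hat X_k=J_k'(D_{k-1}^*\otimes X_k),\qquad \hat Y_k=J_k'(D_{k-1}^{-1}\otimes Y_k).$$

Then $\hat X_k^*\hat Y_k=I$. Lemma A.1 provides $S_k$ and the isometry $J_k=S_k\hat Y_k=S_k^{-*}\hat X_k$. Let $D_k$ be the middle diagonal block of $S_k$. By triangularity, $D_k^{-1}$ is the middle diagonal block of $S_k^{-1}$.

The norms of $S_k^{\pm1}$ and $D_k^{\pm1}$ are at most $L_k$, where $L_0=1$ and $L_k=3(LL_{k-1})^2$. In particular, $L_k\le L_K\le(3L)^{2^{K+1}}$.

Let $\xi$ purify $\rho_{n_K}$, and let $\xi_k$ be the unnormalized vector with which the new test continues after stage $k$. Set $\xi'_0=\xi_0=\xi$ and $\zeta_k=J_k'X_k\xi_{k-1}'$, and let $\xi_k'$ be the $\mathsf M_k$-component of $\zeta_k$. Then $\|\xi_k'\|^2=\gamma_k'$, and the $\mathsf R_k$-component of $\zeta_k$ has squared norm $\alpha_k':=\operatorname{Tr}\rho_k'R_k'$.

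Write $\xi_k=D_k^{-*}\xi_k'+\varepsilon_k$, so that $\varepsilon_0=0$. From $J_k=S_k^{-*}\hat X_k$ we obtain

$$J_k\xi_{k-1}=S_k^{-*}\zeta_k+J_k\varepsilon_{k-1}.$$

The operator $S_k^{-*}$ is block upper triangular. Hence the $\mathsf R_k$-component of $S_k^{-*}\zeta_k$ has norm at most $L_K\sqrt{\alpha_k'}$, and its $\mathsf M_k$-component is within $L_K\sqrt{\alpha_k'}$ of $D_k^{-*}\xi_k'$.

Since $J_k$ is an isometry, it follows by induction that both $\varepsilon_k$ and the $\mathsf R_k$-component of $J_k\xi_{k-1}$ have norm at most
$$L_K\sum_{j\le k}\sqrt{\alpha_j'}\le L_K\sqrt{K\alpha'}.$$
Therefore $\mathsf P_0(d=1)\le K^2L_K^2\alpha'$ and $\mathsf P_0(\tau>n_k)=\|\xi_k\|^2\le2L_K^2(\gamma_k'+K\alpha')$.

Under $H_1$ we use $J_k=S_k\hat Y_k$ and the lower triangularity of $S_k$. The same argument applies with $Y_k$, $D_k$ and $\mathsf A_k$ in place of $X_k$, $D_k^{-*}$ and $\mathsf R_k$. ∎

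## Appendix B

In this appendix we prove Theorem 4.2. Both directions compare the sources with a model in which each block of data consists of a classical label and one of two pure states.

### B.1 Labels

Fix a block length $m$. By (4.3), the eigenvalues of $\rho_m$ and $\sigma_m$ exceed $e^{-\ell}$ for an integer $\ell=O(m)$. For $0\le i<\ell$, let $E_i$ and $F_i$ be the spectral projections of $\rho_m$ and $\sigma_m$ for the interval $(e^{-i-1},e^{-i}]$. Take singular value decompositions

$$E_iF_j=\sum_{\omega\in\Omega_{ij}}c_\omega|\xi_\omega\rangle\langle\eta_\omega|,\qquad 0<c_\omega\le1 .$$

Within $\Omega_{ij}$, the $\xi_\omega$ are orthonormal in $\operatorname{ran}E_i$ and the $\eta_\omega$ are orthonormal in $\operatorname{ran}F_j$. Let $\Omega$ be the disjoint union of the sets $\Omega_{ij}$, and set $r_\omega=e^{-i}$ and $r'_\omega=e^{-j}$ for $\omega\in\Omega_{ij}$. Then

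$$\sum_{\omega\in\Omega} c_\omega|\xi_\omega\rangle\langle\eta_\omega|=I,\qquad \langle\xi_\omega,\eta_\omega\rangle=c_\omega,\tag{B.1}$$

$$\sum_\omega|\xi_\omega\rangle\langle\xi_\omega|\le\ell I,\qquad \sum_\omega r_\omega|\xi_\omega\rangle\langle\xi_\omega|\le e\ell\,\rho_m,\qquad \langle\xi_\omega,\rho_m\xi_\omega\rangle\le r_\omega.\tag{B.2}$$

The bounds (B.2) also hold with $\eta_\omega,r_\omega',\sigma_m$.

For a probability vector $\pi$ on $\Omega$, define

$$x(\pi)=\frac1m\sum_\omega\pi_\omega\log\frac{\pi_\omega}{r_\omega},\qquad y(\pi)=\frac1m\sum_\omega\pi_\omega\log\frac{\pi_\omega}{r'_\omega},\qquad f(\pi)=-\frac1m\sum_\omega\pi_\omega\log c_\omega^2\ge0,$$

and $\mathbf u(\pi)=(x+f,\ y+f,\ x+y+f)$. Then $\langle\mathbf u(\pi)\rangle_{s,z}=sx+(1-s)y+zf$. By the Gibbs variational formula,

$$\min_\pi\,\langle\mathbf u(\pi)\rangle_{s,z}=\psi_m(s,z):=-\frac1m\log\sum_\omega r_\omega^s\,(r_\omega')^{1-s}\,c_\omega^{2z}.\tag{B.3}$$

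**Lemma B.1.** *(i) On the set $\{0\le s\le1,\ \max\{s,1-s\}\le z\le2\}$, $\psi_m\to\psi$ uniformly. Hence $\psi$ is continuous and concave there, and nondecreasing in $z$.*

*(ii) Let $\epsilon>0$ and let $m$ be large enough. Then $\mathbf u(\pi)+\epsilon\mathbf 1\in\mathcal D$ for every $\pi$. Moreover, for every $\mathbf u\in\mathcal D$ there is a $\pi$ with $\mathbf u(\pi)\le\mathbf u+\epsilon\mathbf 1$.*

*Proof.* (i) Let $\hat\rho=\sum_ie^{-i}E_i$, $\hat\sigma=\sum_je^{-j}F_j$ and $B=\hat\rho^{\,s/(2z)}\hat\sigma^{(1-s)/(2z)}$. The sum in (B.3) equals $\sum_{i,j}\|E_iBF_j\|_{2z}^{2z}$. Since $2z\ge1$,

$$\max_{i,j}\|E_iBF_j\|_{2z}\le\|B\|_{2z}\le\ell^2\max_{i,j}\|E_iBF_j\|_{2z}.$$

The sum is thus within a factor $\ell^8$ of $Q_{s,z}(\hat\rho,\hat\sigma)$. By monotonicity, the latter is within a factor $e$ of $Q_{s,z}(\rho_m,\sigma_m)$. This proves the convergence. Each $\psi_m$ is continuous, concave and nondecreasing in $z$, so the same holds for $\psi$.

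(ii) Take $m$ so large that $|\psi_m-\psi|\le\epsilon/2$ on $\Delta$. Since $\langle\mathbf 1\rangle_{s,z}=z\ge\frac12$, the first claim follows from (B.3).

For the second claim, $\langle\mathbf u(\pi)-\mathbf u-\epsilon\mathbf 1\rangle_{s,z}$ is continuous and convex in $\pi$, and affine in $(s,z)$. By the minimax theorem,

$$\min_\pi\max_{\Delta}\,\langle\mathbf u(\pi)-\mathbf u-\epsilon\mathbf 1\rangle_{s,z}=\max_\Delta\,\{\psi_m(s,z)-\langle\mathbf u\rangle_{s,z}-\epsilon z\}\le0 .$$

Evaluating at the three vertices of $\Delta$ gives the three coordinate inequalities. ∎

### B.2 Empirical paths

Given $\epsilon>0$, fix $m$ so that Lemma B.1(ii) holds and $\log(e\ell\kappa)\le\epsilon m$. Let $n_0=0$, and let $n_k$ be $t_kn$ rounded to a multiple of $m$. The estimates below hold for $n$ large, and the constants in $O(\epsilon)$ depend only on the checkpoints.

Assign a label to each block. For a string $\boldsymbol\omega$ of labels, let $\xi_{\boldsymbol\omega},\eta_{\boldsymbol\omega}$ denote tensor products, and $r_{\boldsymbol\omega},r'_{\boldsymbol\omega},c_{\boldsymbol\omega}$ products. If $\pi_k$ is the empirical distribution of the labels in group $k$, the *empirical path* is

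$$(u_k,v_k,w_k)=\frac{n_k-n_{k-1}}n\,\mathbf u(\pi_k),\qquad 1\le k\le K.$$

We apply (4.5) and the terminology of Subsection 4.3 to empirical paths as well. The corresponding partial sums of $x$, $y$ and $f$ are

$$x_k=W_k-V_k,\qquad y_k=W_k-U_k,\qquad f_k=U_k+V_k-W_k,$$

and $f_k$ is nondecreasing in $k$.

Let $\mathcal T_k$ be the set of label strings for the first $k$ groups with given $\pi_1,\dots,\pi_k$. The number of such sets is polynomial in $n$. By the standard estimate for the size of a type class, uniformly for $\boldsymbol\omega\in\mathcal T_k$,

$$|\mathcal T_k|\,r_{\boldsymbol\omega}=e^{-nx_k+o(n)},\qquad |\mathcal T_k|\,r'_{\boldsymbol\omega}=e^{-ny_k+o(n)},\qquad c_{\boldsymbol\omega}^2=e^{-nf_k}.\tag{B.4}$$

With $g_0=h_0=0$, the solution of (4.5) is

$$\begin{aligned}p_k&=\min_{0\le i\le k}\{W_i-h_i+U_k-U_i\}=U_k-\max_{0\le i\le k}(h_i-y_i),\\ q_k&=\min_{0\le i\le k}\{W_i-g_i+V_k-V_i\}=V_k-\max_{0\le i\le k}(g_i-x_i).\end{aligned}\tag{B.5}$$

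We will use the following *stability property*, which is clear from (B.5). The quantities $p_k$, $q_k$, $p_{k-1}+u_k$ and $q_{k-1}+v_k$ are nondecreasing in the coordinates of the path, and 1-Lipschitz in them for the $\ell^1$ norm. They are nonincreasing in the $g_i$ and $h_i$.

### B.3 Necessity

Suppose that (4.4) holds and that some path violates the criterion. Let $k$ be the first index at which this path may not continue, with $k=K$ if there is none. Then

$$p_{j-1}+u_j<a\quad\text{and}\quad q_{j-1}+v_j<b\qquad\text{for all }j\le k,\tag{B.6}$$

$$k=K,\quad\text{or}\quad p_k<g_k,\quad\text{or}\quad q_k<h_k.\tag{B.7}$$

Round the $n_j$ upwards. Apply Lemma B.1(ii) to each step of the path, and approximate the resulting probability vectors by empirical distributions. By the stability property, for small $\epsilon$ and large $n$ we obtain an empirical path that satisfies (B.6)–(B.7) with a positive margin independent of $\epsilon$ and $n$. From now on we work with this empirical path.

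Let $\bar\rho_j$, $\bar\sigma_j$ and $\Theta_j$ be the averages over $\boldsymbol\omega\in\mathcal T_j$ of

$$|\xi_{\boldsymbol\omega}\rangle\langle\xi_{\boldsymbol\omega}|,\qquad |\eta_{\boldsymbol\omega}\rangle\langle\eta_{\boldsymbol\omega}|,\qquad c_{\boldsymbol\omega}^{-1}|\eta_{\boldsymbol\omega}\rangle\langle\xi_{\boldsymbol\omega}|,$$

respectively. Each of them is a tensor product, over the first $j$ groups, of operators of trace one. By (B.2), (B.4) and (4.3),

$$\bar\rho_j\le e^{n(x_j+O(\epsilon))}\rho_{n_j},\qquad \bar\sigma_j\le e^{n(y_j+O(\epsilon))}\sigma_{n_j}.\tag{B.8}$$

By the Cauchy–Schwarz inequality, every effect $M$ on the first $j$ groups satisfies

$$|\operatorname{Tr}M\Theta_j|^2\le e^{nf_j}\,\operatorname{Tr}M\bar\rho_j\,\operatorname{Tr}M\bar\sigma_j.\tag{B.9}$$

Let $A_j$ and $R_j$ be the effects with which the test accepts and rejects within group $j$. Let $C_j$ be the effect of $\{\tau>n_j\}$, with $C_0=I$. Since $I=\sum_{j\le k}(A_j+R_j)+C_k$, we have

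$$1=\sum_{j\le k}\big(\operatorname{Tr}A_j\Theta_j+\operatorname{Tr}R_j\Theta_j\big)+\operatorname{Tr}C_k\Theta_k.\tag{B.10}$$

For each $0\le i<j$ we have $A_j\le C_i$. Thus (B.8) and (4.4) give

$$\operatorname{Tr}A_j\bar\rho_j\le\operatorname{Tr}C_i\bar\rho_i\le e^{n(x_i-g_i+O(\epsilon))},\qquad \operatorname{Tr}A_j\bar\sigma_j\le e^{n(y_j-b+O(\epsilon))}.$$

We optimize over $i$ and use (B.9), (B.5) and $f_j+y_j=V_j$. Treating $R_j$ symmetrically, we obtain

$$|\operatorname{Tr}A_j\Theta_j|^2\le e^{n(q_{j-1}+v_j-b+O(\epsilon))},\qquad |\operatorname{Tr}R_j\Theta_j|^2\le e^{n(p_{j-1}+u_j-a+O(\epsilon))}.$$

If $k=K$, then $C_k=0$. Otherwise, $C_k\le C_i$ for all $i\le k$, and the same argument gives

$$|\operatorname{Tr}C_k\Theta_k|^2\le e^{n(\min\{q_k-h_k,\ p_k-g_k\}+O(\epsilon))}.$$

By (B.6)–(B.7), for $\epsilon$ small enough every term on the right-hand side of (B.10) tends to zero as $n\to\infty$. This is a contradiction. ∎

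### B.4 Sufficiency

Suppose that the criterion holds, and round the $n_k$ downwards. By Lemma B.1(ii), every empirical path is within $O(\epsilon)$ of a path. By the stability property, we may lower $a$, $b$ and all $g_k,h_k$ with $k\ge1$ by $O(\epsilon)$ so that the criterion holds for every empirical path. We use these lowered values in the construction; some of them may be negative.

*The transformed data.* For each label choose unit vectors $\hat\xi_\omega,\hat\eta_\omega\in\mathbb C^2$ with inner product $c_\omega$. Define maps from one block into $\mathbb C^\Omega\otimes\mathbb C^2$ by

$$X=\sum_\omega\big(|\omega\rangle\otimes|\hat\xi_\omega\rangle\big)\langle\xi_\omega|,\qquad Y=\sum_\omega\big(|\omega\rangle\otimes|\hat\eta_\omega\rangle\big)\langle\eta_\omega|.$$

By (B.1)–(B.2), $X^*Y=I$ and $\|X\|^2,\|Y\|^2\le\ell$. Their tensor powers $X_k,Y_k$ over the blocks of group $k$ therefore satisfy (3.3) with $L=e^{nO(\epsilon)}$.

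By (B.2) and (4.3), the diagonal block of $\rho_k'$ with labels $\boldsymbol\omega$ is the pure state $\hat\xi_{\boldsymbol\omega}$ times a weight of at most $e^{nO(\epsilon)}r_{\boldsymbol\omega}$. That of $\sigma_k'$ is the pure state $\hat\eta_{\boldsymbol\omega}$ times a weight of at most $e^{nO(\epsilon)}r'_{\boldsymbol\omega}$. By (B.4), the total weights of a set $\mathcal T_k$ under the two hypotheses are at most

$$e^{-n(x_k-O(\epsilon))}\qquad\text{and}\qquad e^{-n(y_k-O(\epsilon))}.\tag{B.11}$$

*The test $\chi'$.* At each stage, $\chi'$ measures and records the new labels. It terminates at the first stage at which the empirical path may stop. By the criterion, such a stage exists and the path may continue at all earlier stages. At those earlier stages, and at $k=0$, set

$$\theta_k^0=\exp\Big\{-n\max_{0\le i\le k}(g_i-x_i)\Big\},\qquad \theta_k^1=\exp\Big\{-n\max_{0\le i\le k}(h_i-y_i)\Big\}.$$

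Both sequences start at 1 and are nonincreasing. We claim that

$$\theta_k^0\,\theta_k^1\ge e^{-nf_k}=c_{\boldsymbol\omega}^2.\tag{B.12}$$

Indeed, let the two maxima be attained at $i$ and $j$ respectively. By symmetry we may assume that $i\le j$. Then the first maximum equals $V_j-q_j$, by (B.5). Since $q_j\ge h_j$, the sum of the two maxima is
$$V_j-q_j+h_j-y_j=f_j+h_j-q_j\le f_j\le f_k,$$
which proves (B.12).

Given the labels, $\chi'$ maintains the following invariant. After stage $k$, its unnormalized memory vectors under $H_0$ and $H_1$ have squared norms $\theta_k^0$ and $\theta_k^1$, and inner product $c_{\boldsymbol\omega}$. This holds at $k=0$. When group $k$ arrives, the two vectors have squared norms $\theta_{k-1}^0,\theta_{k-1}^1$, and their inner product is $c_{\boldsymbol\omega}$ for the extended string. There are three cases.

1. *The path may not stop.* By (B.12), there are $\zeta^0,\zeta^1\in\mathbb C^2$ with squared norms $\theta_k^0,\theta_k^1$ and inner product $c_{\boldsymbol\omega}$. Map the two current vectors to
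$$\Big(\sqrt{\theta_{k-1}^0-\theta_k^0},\ \zeta^0,\ 0\Big)\qquad\text{and}\qquad\Big(0,\ \zeta^1,\ \sqrt{\theta_{k-1}^1-\theta_k^1}\Big),$$
where the components correspond to accepting, continuing and rejecting. The Gram matrix is preserved, so this map extends to an isometry, after enlarging the accepting space if necessary. No error is made. By (B.11), the set $\mathcal T_k$ contributes at most $e^{-n(g_k-O(\epsilon))}$ to $\gamma_k'$ and at most $e^{-n(h_k-O(\epsilon))}$ to $\delta_k'$.

2. *We have $q_{k-1}+v_k\ge b$.* Measure the projection onto the current $H_0$-vector, accept if it occurs, and reject otherwise. There is no type-I error, and the conditional type-II error is $c_{\boldsymbol\omega}^2/\theta_{k-1}^0$. By (B.5) and (B.11), the set $\mathcal T_k$ contributes to $\beta'$ at most
$$e^{-n(y_k+f_k-V_{k-1}+q_{k-1}-O(\epsilon))}=e^{-n(q_{k-1}+v_k-O(\epsilon))}\le e^{-n(b-O(\epsilon))}.$$

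3. *Otherwise $p_{k-1}+u_k\ge a$.* Proceed as in case 2 with the hypotheses interchanged. The contribution to $\alpha'$ is at most $e^{-n(a-O(\epsilon))}$.

We sum over the polynomially many sets $\mathcal T_k$ and apply Theorem 3.2, in which $\Lambda=e^{nO(\epsilon)}$. Since the original exponents satisfy $g_k\le a$ and $h_k\le b$, we obtain $K$-stage tests of the original sources that satisfy (4.4) with all exponents lowered by $O(\epsilon)$. Letting $\epsilon\to0$ slowly with $n$ completes the proof. ∎

## Appendix C

In this appendix we prove the two corollaries.

*Proof of Corollary 4.3.* Take $K=2$, $t_1=1$ and $t_2$ large. Along any path, $p_1$ and $q_1$ are bounded below independently of $t_2$, while $u_2+v_2\ge2(t_2-1)\psi(\frac12,1)$. Hence every path may stop at the second stage.

The first stage of a two-stage test is a measurement of the required kind. Conversely, such a measurement can be completed to a two-stage test with the same exponents by testing the second group alone, in view of (4.3) and the case $K=1$ of Theorem 4.2.

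Thus the exponents are attainable unless some $(u,v,w)\in\mathcal D$ may neither stop nor continue at the first stage. Here $p_1=\min\{u,w-h\}$ and $q_1=\min\{v,w-g\}$. So the obstruction is a point of $\mathcal D$ that lies strictly below one of

$$(g,b,\infty),\qquad (a,h,\infty),\qquad (a,b,g+h).$$

Since $\psi$ is continuous on the compact set $\Delta$, some point of $\mathcal D$ lies strictly below a finite vector $\mathbf u$ if and only if $\langle\mathbf u\rangle_{s,z}>\psi(s,z)$ throughout $\Delta$. For the third vector, this is the negation of (4.7).

For $\mathbf u=(g,b,w)$, strict inequality holds throughout $\Delta$ for some $w$ if and only if it holds on the edge $z=1$. Indeed, it then holds near that edge for all $w\ge0$, and on the rest of $\Delta$ for $w$ large. This is the negation of $(g,b)\in\mathcal H$. The second vector is treated in the same way. ∎

*Proof of Corollary 4.4.* (ii) Write $\phi=\partial_z\psi(s,1)$. The states $\mu$ and $\nu$ have the same spectrum. Direct differentiation gives

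$$\partial_s\psi(s,1)=D(\mu\|\rho)-D(\nu\|\sigma),\qquad \phi=\psi(s,1)-sD(\mu\|\rho)-(1-s)D(\nu\|\sigma).$$

By (4.8), $a=D(\mu\|\rho)+\phi$ and $b=D(\nu\|\sigma)+\phi$. Lemma B.1(i) gives $\phi\ge0$.

If the states commute, then $\psi$ does not depend on $z$, so $\phi=0$. Conversely, if $\phi=0$, concavity and monotonicity in $z$ imply $\psi(s,2)=\psi(s,1)$. With $B_0=\rho^{s/2}$ and $B_1=\sigma^{(1-s)/2}$, this says that

$$\|B_0B_1-B_1B_0\|_2^2=2\operatorname{Tr}B_0^2B_1^2-2\operatorname{Tr}(B_0B_1)^2=0 .$$

Hence $\rho$ and $\sigma$ commute.

(i) We first prove necessity. Let $\mathbf u_s=(a,b,a+b-\phi)$. The affine function $(s',z)\mapsto\langle\mathbf u_s\rangle_{s',z}$ is the tangent plane of the concave function $\psi$ at $(s,1)$, so $\mathbf u_s\in\mathcal D$. The point $\mathbf u_s$ is continuous in $s$. Its first coordinate is strictly decreasing in $s$, because $\psi(\cdot,1)$ is strictly concave when $\rho\ne\sigma$.

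Suppose that $g>t(a-\phi)$. Take $(u,v,w)=\mathbf u_{s'}$ with $s'$ slightly larger than $s$, and consider the path with steps $t\mathbf u_{s'}$ and $(1-t)\mathbf u_{s'}$. Then $tu<a$, $tv<b$ and $p_1+(1-t)u\le u<a$. Moreover,

$$q_1+(1-t)v\le tw-g+(1-t)v<b,$$

since the middle expression tends to $b+t(a-\phi)-g$ as $s'\downarrow s$. This path may never stop.

By Theorem 4.2, achievability therefore requires $g\le tD(\mu\|\rho)$, and symmetrically $h\le tD(\nu\|\sigma)$. Both divergences are positive, since $\mu=\rho$ or $\nu=\sigma$ would imply $\rho=\sigma$. As $t<1$, this proves necessity.

For sufficiency, let $g<a-\phi$ and $h<b-\phi$. Consider a path whose first step $t(u,v,w)$ does not allow stopping, so that $u<a/t$ and $v<b/t$. Since
$$su+(1-s)v\ge\psi(s,1)=sa+(1-s)b,$$
we have $(u,v)\to(a,b)$ as $t\uparrow1$, uniformly over such paths. For fixed $z<1$ with $(s,z)\in\Delta$, the inequality defining $\mathcal D$ then gives, again uniformly,

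$$\liminf_{t\uparrow1}w\ge a+b-\frac{\psi(s,1)-\psi(s,z)}{1-z}.$$

The right-hand side tends to $a+b-\phi$ as $z\uparrow1$. Hence, for $t$ close enough to 1, all such paths satisfy
$$tw-h>tu>g\qquad\text{and}\qquad tw-g>tv>h.$$
Thus $p_1=tu$ and $q_1=tv$, and they may continue. At the second stage,

$$s(p_1+u_2)+(1-s)(q_1+v_2)\ge\psi(s,1)=sa+(1-s)b,$$

so they may stop. Theorem 4.2 completes the proof. ∎
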